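# Optimal simultaneous confidence intervals for the Shapley value in discounted Markovian games

Claude

*Autonomous unpublished manuscript*

**Abstract** In a Markovian game, an exogenous Markov chain selects the cooperative game played at each step. We study how accurately $n$ queries can determine a player's discounted Shapley value for all initial states at once. We assume that the chain is known, that every state can be queried, and that the player's marginal contributions lie in $[0,1]$. For every finite chain, every discount factor and every $n$, we determine the optimal accuracy at confidence 95% up to a universal constant, in the worst case over games with any number of players. The lower bound holds for all adaptive algorithms, and a non-adaptive linear estimator attains it. For the Shapley–Shubik index in simple games, the two bounds differ by a factor $O(\log n)$. We also show that simultaneity costs at most a factor $O(\sqrt{\log n})$ over a pointwise bias–variance bound, however many states there are.

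**Keywords** Shapley value · Shapley–Shubik power index · simultaneous confidence intervals · Markovian game · query complexity

## 1 Introduction

The Shapley value [16] assigns to each player of a cooperative game its average marginal contribution. In simple games it is known as the Shapley–Shubik power index. Since it involves exponentially many coalitions, it is usually estimated from random permutations of the players. This approach goes back to Mann and Shapley [15], and Bachrach *et al.* [3] supplied confidence intervals for it.

Avrachenkov, Cottatellucci and Maggi [1] extended these intervals to Markovian games, in which the game being played depends on the state of a Markov chain on a finite set $S$. Their intervals SCI and DCI1 concern one initial state, and they query every state. Applied to all initial states through a union bound, SCI has half-length of order $\sqrt{|S|\log(2|S|)/n}$ for the normalized value, and it needs $n\ge |S|$ queries. The lower bounds in [1] concern deterministic algorithms only.

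In this article we determine how far this can be improved, separately for each chain. We define a quantity $W(n)$, the best trade-off between bias and maximal fluctuation for a linear estimator in a Gaussian experiment. We prove that the optimal accuracy with $n$ queries lies between two universal multiples of $W(n)$. No reversibility, irreducibility or mixing condition is needed. In particular, adaptivity and nonlinear estimation gain at most a constant factor. The lower bound uses games with many players, and for simple games it loses a factor $O(\log n)$.

The closest earlier work is in numerical analysis and statistics. Heinrich found the Monte Carlo complexity of the global solution of smooth integral equations [10] and, up to logarithmic factors, of smooth elliptic equations [11]. Those results rely on Euclidean smoothness. In a fixed Gaussian experiment, affine estimators are optimal up to a constant for one linear functional [7], and linear estimators are optimal up to logarithmic factors for certain vector problems [12]. Belomestny [5] studies a complementary control problem, with known rewards, simulated transitions and one initial state. We know of no earlier simultaneous bound that is sharp for every chain.

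The article is organized as follows. Sect. 2 gives the model and the background results, and Sect. 3 motivates simultaneous intervals. Sect. 4 states the lower bound and the structure of discounted chains on which it rests. Sect. 5 constructs the matching interval. Sect. 6 compares it with pointwise intervals and evaluates it explicitly. The longer proofs are in the appendices.

A few words on notation. For a vector, $\|z\|=\max_x|z(x)|$ and $\|z\|_T=\max_{x\in T}|z(x)|$. For a matrix, $\|B\|=\max_x\sum_y|B(x,y)|$. Measures are nonnegative row vectors, and $m(f)=\sum_y m(y)f(y)$. The symbols $g_i$ and $\xi_i$ denote independent standard normal variables and uniform signs. Positive constants $c,C$ are universal unless stated otherwise, and may change from line to line.

## 2 Markovian model and background results

There are $P$ players, among whom we fix player $j$. In each state $s\in S$ a superadditive game $v^{(s)}$ is played. We call the Markovian game *admissible* if all marginal contributions of $j$ lie in $[0,1]$. Simple games, whose coalition values are $0$ or $1$, are admissible. Let $\theta(s)\in[0,1]$ be the Shapley value of $j$ in state $s$. It is the expected marginal contribution of $j$ to its predecessors in a uniform permutation.

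Let $\mathbf P$ be the transition matrix and $\beta\in[0,1)$ the discount factor. The matrix
$$R=(1-\beta)(I-\beta\mathbf P)^{-1}$$
is stochastic. In the notation of [1], the Shapley value of the game $\Gamma_s$ started in $s$ satisfies
$$(1-\beta)\,\mathrm{ShM}_j(\Gamma_s)=(R\theta)(s).$$
Our target is the whole vector $R\theta$. We work under the static assumption of [1].

**Assumption 1** *The estimator knows $\mathbf P$ and $\beta$, and may query any state.*

**Definition 1** A *query* selects a state $s$ and a coalition $\Lambda\not\ni j$, and returns $v^{(s)}(\Lambda)$ and $v^{(s)}(\Lambda\cup\{j\})$.

Our estimator uses only the difference of these two values.

**Definition 2** A randomized, possibly adaptive algorithm has *accuracy* $\varepsilon$ on a class of games if its output $\hat V$ satisfies $\Pr(\|\hat V-R\theta\|\le\varepsilon)\ge0.95$ for every game in the class.

Thus the intervals $\hat V(s)\pm\varepsilon$ hold simultaneously. The coordinatewise median of $O(\log(1/\delta))$ independent runs raises the confidence to $1-\delta$.

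Put $G=\frac{\beta}{1-\beta}(I-\mathbf P)$ and $R_u=(uI+G)^{-1}$ for $u>0$, so that $R=R_1$. The matrix $uR_u$ is the analogue of $R$ for the discount factor $\beta'$ given by $\beta'/(1-\beta')=\beta/(u(1-\beta))$. Hence it is stochastic. The resolvent identity
$$R-R_u=(u-1)RR_u=(u-1)R_uR \tag{1}$$
gives, for $u\ge1$,
$$0\le R_u\le R,\qquad \|(I-uR_u)R\|=\|R(I-uR_u)\|=\|(I-R)R_u\|\le 2/u. \tag{2}$$

We use the minimax theorem and the following standard results [14,17].

**(B1)** If $X,Y$ are centered Gaussian vectors with $\mathbb E(X_a-X_{a'})^2\le\mathbb E(Y_a-Y_{a'})^2$ for all $a,a'$, then $\mathbb E\max X_a\le\mathbb E\max Y_a$ (Sudakov–Fernique). If $\mathrm{Cov}(X)\preceq\mathrm{Cov}(Y)$, the expectation of any seminorm is no larger for $X$ than for $Y$.

**(B2)** For $M$ centered normal variables of variance at most $\sigma^2$, we have $\mathbb E\max|X_a|\le\sigma\sqrt{2\log 2M}$. Also, $\mathbb E\max_{i\le M}|g_i|\ge c\sqrt{\log2M}$.

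**(B3)** For i.i.d. $y_i$, a bounded class $\mathscr F$ and a 1-Lipschitz function $\varphi$, symmetrization and contraction give
$$\mathbb E\sup_{f\in\mathscr F}\sum_i\big[\mathbb E\varphi(f(y_i))-\varphi(f(y_i))\big]\le2\,\mathbb E\sup_{f\in\mathscr F}\sum_i\xi_if(y_i).$$

**(B4)** If $Z=\sum_i\xi_iz_i$, then $\mathbb E\|Z\|^2\le2(\mathbb E\|Z\|)^2$ [13]. By the Paley–Zygmund inequality, $\Pr(\|Z\|\ge\frac13\mathbb E\|Z\|)\ge\frac29$.

## 3 Motivations of simultaneous intervals

As observed in [1, Sect. 3], a player's expected revenue from time $t$ onward is governed by the Shapley value at the current state $S_t$. Simultaneous intervals certify this quantity at all times, along every trajectory. They also cover every longer horizon.

**Proposition 1** *From a vector within $\varepsilon$ of $R\theta$ one can compute, without further queries, the normalized Shapley value within $\varepsilon$ for every initial state and every discount factor $\beta'\in[\beta,1)$. For irreducible chains the same holds for the average criterion.*

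*Proof* The case $\beta=0$ is clear, since then $R=I$. Otherwise $\beta'$ corresponds to some $u\le1$. By (1), $uR_u=[uI+(1-u)uR_u]R$, and the bracket is a stochastic matrix. Finally, the stationary distribution satisfies $\pi\theta=\pi R\theta$. ∎

Without discounting, simultaneous estimation can be far harder than pointwise estimation.

*Example 1* Take $4n$ base states. For each set of $2n$ base states, add a state that jumps to a uniform point of that set. Let each base state jump to a uniform base state. Suppose we want $\mathbf P\theta$, the expected value in tomorrow's game. Sampling base states uniformly estimates each coordinate with standard deviation at most $\sqrt{2/n}$. Nevertheless, with many players, the simultaneous accuracy of every $n$-query algorithm is at least a universal constant. We verify this in Appendix E.

Theorem 3 below shows that this cannot happen for $R\theta$.

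## 4 Complexity of randomized algorithms

For a strictly positive measure $m$, let $g_m$ be the Gaussian vector with coordinates $g_y/\sqrt{m(y)}$. One may think of $m(y)$ as the expected number of queries in state $y$. It may be much smaller than one.

**Definition 3** For real $n>0$, let
$$W(n)=\inf_{m(S)\le n}\ \inf_{B\in\mathbb R^{S\times S}}\Big\{\|R-B\|+\mathbb E\|Bg_m\|\Big\}.$$

This quantity depends only on $\mathbf P$, $\beta$ and $n$. For $a\ge1$,
$$\min\{1,\sqrt{2/(\pi n)}\}\le W(n)\le1,\qquad W(an)\le W(n)\le\sqrt a\,W(an). \tag{3}$$
For the first inequality, each row of $B$ sums to at least $1-\|R-B\|$. By Cauchy–Schwarz, each coordinate of $Bg_m$ then has standard deviation at least $(1-\|R-B\|)/\sqrt n$. The other inequalities follow by taking $B=0$ and by rescaling $m$.

**Theorem 1** *Fix any finite chain, any $\beta\in[0,1)$ and any $n\ge1$. Consider a randomized adaptive algorithm making at most $n$ queries.*

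*(i) If it has accuracy $\varepsilon$ on admissible games with $P\ge Cn^2$ players, then $\varepsilon\ge cW(n)$.*

*(ii) If it has accuracy $\varepsilon$ on simple games with $P\ge C\log2n$ players, then $\varepsilon\ge cW(n)/\log2n$.*

The proof is in Appendix E. It follows Bakhvalov's method [4] of attaching random signs to many bump functions. The difficulty is to find bumps that capture all of $W(n)$ in an arbitrary chain. We need the following dual notions.

**Definition 4** A *packing* is a family of functions $\psi_i\ge0$ on $S$ with $\sum_i\psi_i\le1$. For $0<\eta\le\frac12$, an *$\eta$-cover* is a measure $\kappa$ such that
$$\|R\Delta\|\le\eta\max\{1,\kappa(\Delta)\}\qquad\text{for all }\Delta\in[0,1]^S .$$

Taking $\Delta=1$ shows that the mass $K=\kappa(S)$ of a cover satisfies $K\ge1/\eta\ge2$. The next three lemmas are proved in Appendices A–C.

**Lemma 1** *For every $0<\eta\le\frac12$ there are an $\eta$-cover, of some mass $K$, and a packing with at least $K/3$ members, each satisfying $\|R\psi_i\|\ge\eta/4$.*

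**Lemma 2** *If a packing has $M$ members with $\|R\psi_i\|\ge a>0$, then*
$$W(n)\ge ca\min\big\{1,\sqrt{M\log(2M)/n}\big\}.$$

**Lemma 3** *Let $\kappa$ be an $\eta$-cover of mass $K$. Put $L=\log2K$ and $\bar R(x,y)=\min\{R(x,y),\eta\kappa(y)\}$. Then $\|R-\bar R\|\le\eta$, and the following hold.*

*(i) There are a set $T\subseteq S$ with $\log(2|T|)\le5L$ and a stochastic matrix $A$, whose rows are supported on $T$, such that $\|R-AR\|\le11\eta$.*

*(ii) There are a matrix $\Psi\ge0$ with $\|\Psi\|\le2$ and a measure $\nu$ of mass at most $3K$ such that*
$$\|R-\bar R\Psi\|\le10\eta,\qquad\Psi(x,y)\le\nu(y),\qquad(\bar R\Psi)(x,y)\le\eta\,\nu(y).$$

In the proofs of Theorems 1 and 2, discounting enters only through Lemma 3. Part (i) says that polynomially many initial states represent all the others. Part (ii) supplies the bumps, which are rescaled columns of $\Psi$. The proof splits a kernel into a dominated part and a strict contraction, as in the classical treatment of Doeblin's condition [18].

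## 5 Randomized static approach

We now construct the matching interval. Let $C_0\ge2$ be a large universal constant. Put $n_0=n/100$ and $\eta=C_0W(n_0)$. If $\eta>\frac12$, we output the constant vector $\frac12$. Otherwise we proceed as follows.

**Simultaneous Confidence Interval (SimCI)**

1. *Choose $m$ and $B$ with $m(S)\le n_0$ and $\|R-B\|+\mathbb E\|Bg_m\|\le\eta$.*
2. *Take $\kappa$ from Lemma 1, and $L,T,A$ from Lemma 3. Put $m'=m+L\kappa$. Obtain $\bar B$ by clipping each $B(x,y)$ to $[0,\eta\kappa(y)]$.*
3. *Give each state $y$ a total of $\lceil m'(y)\rceil$ slots, and activate each independently with probability $p_y=m'(y)/\lceil m'(y)\rceil$. If more than $n$ slots are active, abort.*
4. *For each active slot, draw a uniform permutation and query the marginal contribution of $j$ in that state. Let $\hat\theta(y)$ be the sum of the answers in state $y$, divided by $m'(y)$.*
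5. *Center the intervals at $\hat V=A\bar B\hat\theta$.*

To compare this sampling noise with Gaussian noise we use the next lemma, proved in Appendix D. It combines Lindeberg's replacement method for a smoothed maximum [6] with the stability of its second derivative, a property exploited in [2].

**Lemma 4** *Let $\|h_i\|\le b$. Let $\zeta_i,\zeta_i'$ be independent centered variables with $\mathbb E[\zeta_i^2e^{2|\zeta_i|}]\le\mathbb E[\zeta_i'^2e^{-2|\zeta_i'|}]$. Then*
$$\mathbb E\Big\|\sum_i\zeta_ih_i\Big\|_T\le\mathbb E\Big\|\sum_i\zeta_i'h_i\Big\|_T+b\log(2|T|).$$

**Theorem 2** *Under Assumption 1, SimCI makes at most $n$ non-adaptive queries and has accuracy $CW(n)$ on admissible games with any number of players.*

*Proof* By (3), $\eta\le10C_0W(n)$. Hence it suffices to prove accuracy $C\eta$ when $\eta\le\frac12$.

Lemmas 1 and 2 give $W(n_0)\ge c\eta\min\{1,\sqrt{KL/n_0}\}$. If $C_0>1/c$, this forces $KL\le n_0$. The expected number of active slots is therefore at most $2n_0$, and the probability of aborting is at most $1/50$. We bound the error of the estimator that never aborts.

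Clipping is a contraction and sends $R$ to $\bar R$. Hence $\|\bar R-\bar B\|\le\eta$, and $\|R-A\bar B\|\le13\eta$. Now add a zero row to $B$ and $\bar B$, and apply (B1) to the maximum and to the minimum. Since $m'\ge m$, we get
$$\mathbb E\|\bar Bg_{m'}\|\le2\,\mathbb E\|Bg_m\|\le2\eta .$$

For a slot $i$ of state $y$, let $X_i$ be the answer, or $0$ if the slot is inactive. Put $h_i=\bar B(\cdot,y)/m'(y)$. Then $\|h_i\|\le\eta/L$, $\mathrm{Var}(X_i)\le p_y$, and
$$\bar B(\hat\theta-\theta)=\sum_i(X_i-\mathbb EX_i)h_i .$$
For a small universal $c_1$, Lemma 4 applies to $\zeta_i=c_1(X_i-\mathbb EX_i)$ and $\zeta_i'=\sqrt{p_y}\,g_i$. The sum $\sum_i\zeta_i'h_i$ has the law of $\bar Bg_{m'}$. Therefore
$$c_1\,\mathbb E\|\bar B(\hat\theta-\theta)\|_T\le2\eta+5\eta .$$
Since $\|Az\|\le\|z\|_T$, we obtain $\mathbb E\|\hat V-R\theta\|\le C\eta$. The error exceeds $50C\eta$ with probability at most $1/50$. ∎

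Theorems 1 and 2 show that $W(n)$ is the optimal accuracy on admissible games, up to a universal constant.

## 6 Comparison with pointwise intervals

For an allocation $m$ of the queries, the half-length of DCI1 at the initial state $x$ is proportional to $(\sum_yR(x,y)^2/m(y))^{1/2}$ [1, Eq. (8)]. Allowing fractional allocations and some bias leads to the pointwise quantity
$$W_1(n)=\inf_{m(S)\le n}\ \inf_B\Big\{\|R-B\|+\max_x\Big(\sum_y\frac{B(x,y)^2}{m(y)}\Big)^{1/2}\Big\}.$$
A union bound would multiply it by $\sqrt{\log2|S|}$. In fact the number of states plays no role.

**Theorem 3** *For every finite chain, every $\beta\in[0,1)$ and every $n\ge2$,*
$$cW_1(n)\le W(n)\le CW_1(n/\log2n)\le C\sqrt{\log2n}\;W_1(n).$$

*Proof* Only the middle inequality needs an argument. Choose $m,B$ with $m(S)\le n/\log2n$ and with objective value $\eta\le2W_1(n/\log 2n)$. Since $W\le1$, we may assume $\eta\le\frac12$. By Cauchy–Schwarz, $m$ is an $\eta$-cover, and its mass is at most $n$.

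Take $T,A$ from Lemma 3, and use the matrix $AB$ with the measure $m\log2n$ in Definition 3. The first term is at most $12\eta$. By (B2), the second is at most $\sqrt{10}\,\eta$. ∎

*Remark 1* The factor $\sqrt{\log2n}$ is sometimes needed. For $\mathbf P=I$ and $n=|S|\log2|S|$, Lemma 2 gives $W(n)\ge c$, while $W_1(n)\le(\log2|S|)^{-1/2}$.

The next bound is explicit and contains neither $\log|S|$ nor $\log n$.

**Theorem 4** *For a strictly positive probability vector $\lambda$, let $\chi(u)=\max_x\sum_yR_u(x,y)^2/\lambda(y)$. Then*
$$W(n)\le\frac1{\sqrt n}\int_1^\infty\sqrt{2\chi(u)\log\big(2u^2\chi(u)\big)}\;\frac{du}u. \tag{4}$$
*In particular, with $d=\operatorname{tr}R\in[1,|S|]$,*
$$W(n)\le\sqrt{8d(2+\log2d)/n}. \tag{5}$$

*Proof* Take $B=R$ and $m=n\lambda$. Since $\frac{d}{du}R_u=-R_u^2$, we have $R=\int_1^\infty R_u^2\,du$. Each coordinate of $z=R_ug_m$ has variance at most $\chi(u)/n$.

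By Jensen's inequality, each row $\rho$ of $uR_u$ has relative entropy at most $\log(u^2\chi(u))$ with respect to $\lambda$. The variational inequality for relative entropy gives, for $t>0$,
$$t|\rho(z)|\le\log(u^2\chi(u))+\log\lambda(e^{tz}+e^{-tz}).$$
The right-hand side does not depend on the row. Its expectation is at most $\log(2u^2\chi(u))+t^2\chi(u)/(2n)$. Optimizing over $t$ gives
$$u\,\mathbb E\|R_u^2g_m\|\le\sqrt{2\chi(u)\log(2u^2\chi(u))/n},$$
and integration proves (4).

By (2) and the strong Markov property, $R_u(x,y)\le R(x,y)\le R(y,y)$. Thus $\lambda(y)=R(y,y)/d$ gives $\chi(u)\le d/u$. Under the probability density $\frac12u^{-3/2}$ on $[1,\infty)$, the mean of $\log u$ is $2$. Jensen's inequality now yields (5). ∎

*Remark 2* Bound (5) replaces $|S|$ by $d$ in the guarantee of SCI. For $\mathbf P=I$ and $n\ge d\log2d$, Lemma 2 shows that it is sharp up to a constant. For a deterministic cycle no longer than the horizon $1/(1-\beta)$, we have $d\le2$. In that case accuracy $O(n^{-1/2})$ holds for all initial states at once.

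Finally, we evaluate $W$ for an environment with $k$ diffusing components. The proof is in Appendix F.

**Proposition 2** *Consider the lazy simple random walk on the torus $\mathbb Z_\ell^k$, with $1-\beta=\ell^{-2}$ and $2\le n\le\ell^k$. Up to constants depending only on $k$,*
$$W(n)\asymp\begin{cases}n^{-1/2},&k\le3,\\ n^{-1/2}\log n,&k=4,\\ (\log n/n)^{2/k},&k\ge5.\end{cases}$$

The powers of $n$ agree with those for second-order elliptic equations with noiseless evaluations [11]. In our query model the logarithmic factors are exact as well.

## 7 Conclusions

Under the static assumption, we determined the optimal simultaneous accuracy for the discounted Shapley value of admissible games, for every finite chain. Table 1 summarizes the results. For simple games we have not closed the factor $\log2n$ between the two bounds. We have counted queries only, and have not studied the time needed to compute the design of SimCI.

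| Setting | Optimal accuracy with $n$ queries at confidence 95% |
|---|---|
| Admissible games, any number of players | $\Theta(W(n))$ (Theorems 1, 2) |
| Simple games, any number of players | Between $cW(n)/\log2n$ and $CW(n)$ (Theorems 1, 2) |
| Either class, against the pointwise bound | $O(\sqrt{\log2n}\,W_1(n))$ (Theorem 3) |
| Either class, with $d=\operatorname{tr}R$ | $O(\sqrt{d\log(2d)/n})$ (Theorem 4) |

**Table 1** Summary of results.

## A Proof of Lemma 1

Let $\mathscr H=\{\Delta\in[0,1]^S:\|R\Delta\|\ge\eta\}$. Define $K$ by
$$\frac1K=\max_\lambda\min_{\Delta\in\mathscr H}\lambda(\Delta)=\min_{\Delta\in\operatorname{conv}\mathscr H}\|\Delta\|,$$
where $\lambda$ ranges over probability vectors. The second equality is the minimax theorem, and the common value is at least $\eta/|S|$.

Put $\kappa=K\lambda$ for an optimal $\lambda$. If $\Delta\in[0,1]^S$ and $\|R\Delta\|=t\eta$ with $t\ge1$, then $\Delta/t\in\mathscr H$, so $\kappa(\Delta)\ge t$. Hence $\kappa$ is an $\eta$-cover.

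There is also a distribution on $\mathscr H$ whose mean is at most $1/K$ in every coordinate. Draw $\lceil K\rceil$ independent functions $\Delta_i$ from it and set
$$\psi_i=\frac{\Delta_i}{1+\sum_{l\ne i}\Delta_l}.$$
Each denominator is at least $\sum_l\Delta_l$, so this is a packing. Jensen's inequality gives $\mathbb E[\psi_i\mid\Delta_i]\ge\Delta_i/2$.

Choose $x_i$, as a function of $\Delta_i$, with $R\Delta_i(x_i)\ge\eta$. The ratio $R\psi_i(x_i)/R\Delta_i(x_i)$ lies in $[0,1]$ and has mean at least $\frac12$. It is therefore at least $\frac14$ with probability at least $\frac13$. Some realization has at least $K/3$ such indices, and we keep these. ∎

## B Proof of Lemma 2

Fix $m,B$. We may assume $\|R-B\|\le a/2$, so that $\|B\psi_i\|\ge a/2$. For every vector $f$, Cauchy–Schwarz gives
$$\sum_i\frac{\big(\sum_yf(y)\psi_i(y)\big)^2}{m(\psi_i)}\le\sum_i\sum_y\frac{f(y)^2\psi_i(y)}{m(y)}\le\sum_y\frac{f(y)^2}{m(y)}.$$
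By the covariance comparison in (B1),
$$\mathbb E\|Bg_m\|\ge\mathbb E\Big\|\sum_i\frac{g_iB\psi_i}{\sqrt{m(\psi_i)}}\Big\|\ge\mathbb E\max_i\frac{|g_i|\,\|B\psi_i\|}{\sqrt{m(\psi_i)}}. \tag{6}$$
For the last step, condition on all the $|g_i|$ and average over every sign except that of the maximizing index. At least half of the indices have $m(\psi_i)\le2n/M$, and (B2) completes the proof. ∎

If the $\psi_i$ have disjoint supports, Cauchy–Schwarz on each support gives (6) with $m(\psi_i^2)$ in place of $m(\psi_i)$. We use this variant in Appendix F.

## C Proof of Lemma 3

Fix $x$, and let $\Delta$ be the indicator of $\{y:R(x,y)>\eta\kappa(y)\}$. Row $x$ of $R-\bar R$ sums to $R\Delta(x)-\eta\kappa(\Delta)\le\eta$. Hence $\|R-\bar R\|\le\eta$.

Put $u=1/(2\eta)\ge1$ and write $uR_u=D+H$, where $D(x,y)=\min\{uR_u(x,y),\kappa(y)/2\}$. By (2), $0\le H\le u(R-\bar R)$, so $\|H\|\le\frac12$. Thus $(I-H)^{-1}$ is nonnegative and has norm at most $2$. Define
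$$A_1=(I-H)^{-1}D,\qquad\Psi=D(I-H)^{-1}.$$
Then $I-A_1=(I-H)^{-1}(I-uR_u)$ and $I-\Psi=(I-uR_u)(I-H)^{-1}$. By (2),
$$\|R-A_1R\|\le8\eta,\qquad\|R-R\Psi\|\le8\eta. \tag{7}$$

*Part (ii).* We have $\|\Psi\|\le2$, so (7) gives $\|R-\bar R\Psi\|\le10\eta$. The measure $\nu=\frac12\kappa(I-H)^{-1}+\kappa\Psi$ has mass at most $3K$. Its first term dominates the rows of $\Psi$, and $\eta$ times its second term dominates the rows of $\bar R\Psi$.

*Part (i).* The matrix $A_1$ is stochastic, because $D\mathbf1=(I-H)\mathbf1$. Also $A_1(x,y)\le\kappa(y)$.

Draw $k=\lceil16K^4\rceil$ independent states $x_l$ from $\kappa/K$. Consider the functions $\phi=(\bar Rf-t)_+$ with $\|f\|\le1$ and $|t|\le1$. By (B3),
$$\mathbb E\sup_{f,t}\Big[\kappa(\phi)-\frac Kk\sum_l\phi(x_l)\Big]\le\frac{2K}k\Big[\sum_y\mathbb E\Big|\sum_l\xi_l\bar R(x_l,y)\Big|+\mathbb E\Big|\sum_l\xi_l\Big|\Big]\le\frac{2K(\eta K+1)}{\sqrt k}.$$
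Since $\eta K\ge1$, this is at most $\eta$. Fix a sample for which the supremum is at most $\eta$, and let $T$ be its set of states. Then $2|T|\le34K^4\le(2K)^5$.

Given $f$ with $\|f\|\le1$, take $t=\max_T\bar Rf$. Then $\phi$ vanishes on $T$, so $\kappa(\phi)\le\eta$ and $A_1\bar Rf\le t+\eta$. By (7), for every $x$,
$$Rf(x)\le A_1\bar Rf(x)+9\eta\le\max_T\bar Rf+10\eta\le\max_TRf+11\eta .$$
By the minimax theorem there is a probability vector $A(x,\cdot)$ on $T$ with $Rf(x)-ARf(x)\le11\eta$ for all $\|f\|\le1$. This proves (i). ∎

## D Proof of Lemma 4

Let $F(z)=b\log\sum_{x\in T}(e^{z(x)/b}+e^{-z(x)/b})$. Then $\|z\|_T\le F(z)\le\|z\|_T+b\log(2|T|)$.

Fix $z$ and $\|h\|\le b$, and put $\varphi(t)=F(z+th)$. Then $b\varphi''(t)$ is the variance of $\pm h(x)$ under the law on $T\times\{+,-\}$ proportional to $e^{\pm(z(x)+th(x))/b}$. The density of this law with respect to the one at $t=0$ lies in $[e^{-2|t|},e^{2|t|}]$. A variance is a minimum of mean squared deviations, so
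$$e^{-2|t|}\varphi''(0)\le\varphi''(t)\le e^{2|t|}\varphi''(0).$$
Taylor's formula gives
$$\mathbb E\varphi(\zeta_i)\le\varphi(0)+\tfrac12\varphi''(0)\,\mathbb E[\zeta_i^2e^{2|\zeta_i|}]\le\varphi(0)+\tfrac12\varphi''(0)\,\mathbb E[\zeta_i'^2e^{-2|\zeta_i'|}]\le\mathbb E\varphi(\zeta_i').$$
Replacing the variables one at a time yields $\mathbb EF(\sum\zeta_ih_i)\le\mathbb EF(\sum\zeta_i'h_i)$. ∎

## E Proof of Theorem 1

A *coin algorithm* adaptively makes at most $n$ tosses, where a toss in state $y$ returns an independent Bernoulli variable of mean $\theta(y)$. We say that it has accuracy $\varepsilon$ if $\Pr(\|\hat V-R\theta\|\le\varepsilon)\ge0.9$ for every $\theta\in[0,1]^S$. The next two lemmas hold for any stochastic matrix $R$.

**Lemma 5** *Let $0<t\le1$, and consider an $n$-query algorithm of accuracy $\varepsilon$.*

*(i) If it works on admissible games with $P\ge100n/t^2$ players, there is a coin algorithm of accuracy $\varepsilon+t$.*

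*(ii) If it works on simple games with $P\ge2k+1$ players, where $2^k\ge100n/t^2$, there is a coin algorithm of accuracy $(2k+1)\varepsilon+t$.*

*Proof* In each state $y$, give each nonempty coalition $\Lambda\not\ni j$ an independent bit $b(\Lambda)$ of mean $\theta(y)$. Set $b(\emptyset)=0$.

For (i), let $v(\Lambda)=|\Lambda|^2$ and $v(\Lambda\cup\{j\})=|\Lambda|^2+b(\Lambda)$. This game is superadditive and admissible. The Shapley value of $j$ is an average of the bits with weights at most $1/P$. Its mean squared deviation from $\theta(y)$ is at most $P^{-2}+(4P)^{-1}\le1/P$.

For (ii), we use the middle-layer games of [3] and [1, Appendix A] on $2k+1$ players, the remaining players being null. Let $v(\Lambda)=1$ exactly when $|\Lambda|>k$. Let $j$ contribute $b(\Lambda)$ when $|\Lambda|=k$, and nothing otherwise. The game is monotone and every winning coalition has at least $k+1$ of these players, so it is superadditive. The index of $j$, multiplied by $2k+1$, is the mean of $\binom{2k}k\ge2^k$ bits.

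Call a state *bad* if its value, rescaled in case (ii), differs from $\theta(y)$ by more than $t$. This has probability at most $1/(100n)$. We simulate the algorithm on the random game, using at most one toss per query, and rescale the output in case (ii).

When a state is first queried, its bits are independent of the past. Hence the simulation meets a bad state with probability at most $0.01$. Otherwise it agrees with the run in which the game in each bad state is replaced by a fixed game that is not bad. That run succeeds with probability at least $0.95$. ∎

**Lemma 6** *Suppose that a coin algorithm has accuracy $\varepsilon$, and let $\psi_1,\dots,\psi_M$ be a packing.*

*(i) There is a set $J$ with $|J|\le n$ and $\mathbb E\|\sum_{i\notin J}\xi_iR\psi_i\|\le6\varepsilon$.*

*(ii) If $\|R\psi_i\|>4\varepsilon$ for all $i$, then $M\log_3(4M)\le n$.*

Part (ii) is a form of the familiar cost of reading many noisy bits; compare [8].

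*Proof* Let $\theta=\frac12+\frac a2\sum_i\xi_i\psi_i$ with $0<a\le1$. Generate a toss in state $y$ by drawing a label $i$ with probability $\psi_i(y)$ and returning a bit of mean $(1+a\xi_i)/2$. If no label is drawn, return a fair bit.

Let the transcript include the labels and the algorithm's randomness. The likelihood factorizes, so the signs are independent given the transcript. Fix a transcript with conditional success probability at least $0.9$.

(i) Take $a=1$, and let $J$ be the set of labels seen. The signs in $J$ are known and the others are uniform. For $Z=\sum_{i\notin J}\xi_iR\psi_i$, the vector $Z/2$ is within $\varepsilon$ of a fixed point with probability at least $0.9$. By symmetry, $\Pr(\|Z\|\le2\varepsilon)\ge0.8$. Since $\frac29>0.2$, (B4) gives $\mathbb E\|Z\|\le6\varepsilon$.

(ii) Take $a=\frac12$, and suppose that label $i$ was seen $n_i$ times. Both values of $\xi_i$ have conditional probability at least $\frac12 3^{-n_i}$. We may therefore generate the signs so that each, independently, is a fresh uniform sign with probability $3^{-n_i}$.

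Flipping one sign moves $R\theta$ by more than $2\varepsilon$. If some sign is fresh, the algorithm thus fails with probability at least $\frac12$. Hence $\frac12(1-\exp(-\sum_i3^{-n_i}))\le0.1$, which gives $\sum_i3^{-n_i}\le\frac14$. By convexity, $M3^{-n/M}\le\frac14$. ∎

To verify Example 1, apply Lemma 6(i) to the matrix $\mathbf P$ and the indicators of the base states. At least $3n/2$ of the signs outside $J$ agree, so the norm is always at least $\frac12$. Thus $\varepsilon\ge\frac1{12}$ for coin algorithms, and Lemma 5 transfers a constant lower bound to games.

We now prove that every coin algorithm of accuracy $\varepsilon>0$ satisfies
$$W(n)\le C\varepsilon. \tag{8}$$
Theorem 1 follows from (8), (3) and Lemma 5, with $t$ a sufficiently small universal multiple of $n^{-1/2}$.

Put $\eta=17\varepsilon$. Since $W\le1$, we may assume $\eta\le\frac12$. Lemmas 1 and 6(ii) give an $\eta$-cover $\kappa$ with $KL\le Cn$, where $L=\log2K>1$. Take $T,A,\Psi,\nu$ from Lemma 3, and set
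$$B=\bar R\Psi,\qquad N=\max\{5280n,\lceil3KL\rceil\}\le Cn.$$
For a vector $w\ge0$, define
$$\omega(w)=\mathbb E\Big\|\sum_y\sqrt{w(y)}\,g_yB(\cdot,y)\Big\|_T,\qquad\omega^*=\inf_{\lambda>0,\ \lambda(S)\le N}\omega(1/\lambda).$$
The function $\omega$ is monotone, subadditive and homogeneous of degree $\frac12$. Using $AB$ in Definition 3 gives $W(N)\le21\eta+\omega^*$. By (3), it suffices to show that $\omega^*\le C\eta$.

*Step 1: sampling the bumps.* Choose $\lambda$ of mass at most $N$ with $\omega(1/\lambda)\le\omega^*+\eta$. Then choose $m\ge\lambda+L\nu$ of mass exactly $2N$. Put $h_y=B(\cdot,y)/m(y)$ and $b=\eta/L$. We have
$$\omega(1/m)\le\omega^*+\eta,\qquad\|h_y\|\le b. \tag{9}$$
Draw $y_1,\dots,y_{2N}$ independently from $m/(2N)$, and set
$$\phi_i=\Psi(\cdot,y_i)/m(y_i),\qquad\Phi=\sum_i\phi_i,\qquad U=\{x:\Phi(x)>8\}.$$
Here $0\le\phi_i\le1/L$ and $\mathbb E\Phi(x)\le2$, so $\mathbb Ee^{L\Phi(x)}\le e^{2(e-1)L}\le e^{4L}$. Since $\Phi1_U\le8e^{L(\Phi-8)}$,
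$$\mathbb E\,\kappa(\Phi1_U)\le8Ke^{-4L}\le\tfrac1{16}. \tag{10}$$

We need one more property of the sample. Extend $h_y$ to $T\times\{+,-\}$ by $h_y(x,\pm)=\pm h_y(x)$. For each pair $p=(a,a')$ of such indices, let
$$f_p(y)=(h_y(a)-h_y(a'))^2\le4b^2,\qquad\alpha_p=\gamma\,m(f_p)+b^2L/\gamma,$$
where $\gamma=1/(64\cdot165)$. There are at most $e^{10L}$ pairs. Let $\mathscr F$ be the convex hull of the functions $f_p/\alpha_p$. It contains $0$. Define
$$Y=\sup_{f\in\mathscr F}\Big[m\big(\min\{f,\tfrac1n\}\big)-\sum_i\min\{f(y_i),\tfrac1n\}\Big]\ \ge 0 .$$

By (B3), $\mathbb EY\le2\,\mathbb E\max_pZ_p$, where $Z_p=\sum_i\xi_if_p(y_i)/\alpha_p$. The summands of $Z_p$ are bounded by $4/L$. Their total variance is at most $4b^2m(f_p)/\alpha_p^2\le1/L$. From $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{LZ_p/4}\le e^{L/16}$. Thus $\mathbb E\max_pZ_p\le41$ and $\mathbb EY\le82$.

By this bound, (10) and Markov's inequality, we can fix a sample with
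$$Y\le164,\qquad\kappa(\Phi1_U)\le1 .$$

*Step 2: using the algorithm.* The functions $\psi_i=\frac18\phi_i1_{S\setminus U}$ form a packing. Let $J$ be given by Lemma 6(i). We have
$$h_{y_i}=\bar R\phi_i=8R\psi_i+8(\bar R-R)\psi_i+\bar R(\phi_i1_U).$$
Summing with random signs gives
$$\mathbb E\Big\|\sum_{i\notin J}\xi_ih_{y_i}\Big\|\le48\varepsilon+8\eta+\eta\,\kappa(\Phi1_U)\le12\eta .$$
Apply Lemma 4 with $\zeta_i'=\xi_i$ and with $\zeta_i$ a small universal multiple of $g_i$. We obtain
$$\mathbb E\Big\|\sum_{i\notin J}g_ih_{y_i}\Big\|_T\le C\eta. \tag{11}$$

*Step 3: passing from the sample to all states.* Inequality (11) says that removing $n$ sample points leaves little noise. We show that removing a part of $m$ of mass $O(n)$ has nearly the same effect.

For $w\in[0,1]^S$ and $f\in\mathscr F$, consider the biaffine function
$$m(wf)+\frac{m(1-w)}n-\sum_{i\notin J}f(y_i).$$
For fixed $f$, its minimum over $w$ is $m(\min\{f,1/n\})-\sum_{i\notin J}f(y_i)$. This is at most $Y+|J|/n\le165$. By the minimax theorem, a single $w$ achieves this bound for all $f$. Taking $f=0$ and $f=f_p/\alpha_p$ gives
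$$m(1-w)\le165n,\qquad m(wf_p)\le\sum_{i\notin J}f_p(y_i)+\tfrac1{64}m(f_p)+Cb^2L. \tag{12}$$

The quantity $m(wf_p)$ is the squared increment of the Gaussian process defining $\omega(w/m)$. For $a\ne a'$, the right-hand side of (12) is the squared increment of a sum of three independent processes:

- the process in (11);
- one eighth of the process defining $\omega(1/m)$;
- independent normal variables of variance $Cb^2L/2$.

By (B1), (B2) and $bL=\eta$,
$$\omega(w/m)\le C\eta+\tfrac18\,\omega(1/m). \tag{13}$$

*Step 4: improving the allocation.* Let $\lambda'=m\cdot\big(\frac14w+16(1-w)\big)$. By (12), its mass is at most $N/2+2640n\le N$. Convexity of $x\mapsto1/x$ gives $1/\lambda'\le4w/m+1/(16m)$. Hence, by (13) and (9),
$$\omega^*\le\omega(1/\lambda')\le2\,\omega(w/m)+\tfrac14\,\omega(1/m)\le C\eta+\tfrac12(\omega^*+\eta).$$
Thus $\omega^*\le C\eta$, which proves (8) and the theorem. ∎

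## F Proof of Proposition 2

Constants may depend on $k$, and by (3) we may assume that $n$ is large.

Let $k\le3$. The eigenvalue of $G$ at frequency $q\in\mathbb Z^k\cap(-\ell/2,\ell/2]^k$ is at least $c|q|^2$. For uniform $\lambda$ and $u\ge1$, Parseval's identity gives
$$\chi(u)\le\sum_q(u+c|q|^2)^{-2}\le Cu^{k/2-2}.$$
The integral in (4) converges, and (3) gives the matching lower bound.

Let $k\ge4$, and write $|x-y|$ for the maximum-norm distance on the torus. Summing the two-sided Gaussian bounds for the lazy walk [9] gives the standard estimate
$$R(x,y)\asymp\ell^{-2}(1+|x-y|)^{2-k}. \tag{14}$$
Take $m$ uniform and $r=n^{-1/k}$. Obtain $B$ from $R$ by deleting the entries with $|x-y|\le r\ell$. By (14),
$$W_1(n)\le Cr^2+C\Big(\frac1n\int_r^1t^{3-k}dt\Big)^{1/2}.$$
This is $O(\sqrt{\log n/n})$ for $k=4$ and $O(n^{-2/k})$ for $k\ge5$. The middle inequality of Theorem 3 gives both upper bounds.

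For the lower bound with $k\ge5$, take $M\asymp n/\log n$ disjoint cubes of side $\asymp\ell M^{-1/k}$. By (14), their indicators satisfy $\|R\psi_i\|\ge cM^{-2/k}$. Lemma 2 gives the claim.

For $k=4$, take $M\asymp n^{1/4}$ disjoint balls of radius $n^{-1/16}\ell$, with centers $x_i$. Put $r=n^{-1/8}$. Let $\psi_i(y)=\min\{1,(r\ell/|y-x_i|)^2\}$ on the $i$th ball, and $\psi_i=0$ elsewhere. Summing over distances,
$$R\psi_i(x_i)\ge cr^2\log n,\qquad\sum_y\psi_i(y)^2\le C(r\ell)^4\log n .$$

Fix $m,B$ as in Definition 3. If $\|R-B\|\ge\frac c2r^2\log n$, we are done. Otherwise $\|B\psi_i\|\ge\frac c2r^2\log n$, for the family and for all its translates. Averaging over translations, we find a translate for which $m(\psi_i^2)\le Cnr^4\log n$ for at least half of the indices. The disjoint-support form of (6) now gives
$$\mathbb E\|Bg_m\|\ge c\sqrt{\log M}\;\frac{r^2\log n}{\sqrt{nr^4\log n}}\ge c\,\frac{\log n}{\sqrt n}.\qquad∎$$
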